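\documentclass[11pt]{article}
\usepackage{hyperref,bm,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\aut}{aut}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bC}{\bm{C}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{thm}{Theorem}
\newtheorem{property}{Property}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Phase Retrieval from Three Coded Diffraction Patterns}
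\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phase retrieval from coded diffraction patterns asks for a signal given the Fourier magnitudes of a few randomly masked copies. Published guarantees for independent random masks use a number of masks that grows with the dimension $n$, while in experiments smooth amplitude flow succeeds with three. We prove that three random phase masks suffice. For every fixed complex signal of unit norm whose entries are polylogarithmically small, an explicit iteration built from a smooth amplitude loss reaches any fixed accuracy with probability tending to one, in $O(n\log^2n)$ operations. Its limiting error obeys an exact scalar recursion and decays geometrically. With two masks, no first-order method with a bounded number of steps can amplify a weak initial guess. Both results follow from a universality theorem: on any fixed spread signal, nonlinear first-order methods have the same asymptotics for coded diffraction patterns as for independent Haar unitary matrices.
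\end{abstract}

\section{Introduction}

In diffraction imaging the detector records the modulus of a Fourier transform. A standard way to compensate for the lost phase is to repeat the exposure behind several known masks.

Let the signal $\x\in\C^n$ be indexed by the group $\mathbb Z_{n_1}\times\mathbb Z_{n_2}$, where $n=n_1n_2$ and $n_2=1$ is allowed. We call the group elements \emph{sites} and write $\chi_\omega$ for the characters. The coded diffraction pattern (CDP) model with $K$ masks is
\begin{equation}\label{eq:cdp}
 \bm b_k=|\bU_k\x|,\qquad (\bU_k\z)(\omega)=\sum_j d_k(j)\,z_j\,\chi_\omega(j),\qquad k=1,\dots,K,
\end{equation}
where the $d_k(j)$ are independent and uniform on $\{1,-1,\mathrm i,-\mathrm i\}$. The goal is to find $\x$ up to a global phase.

Luo and Wang \cite{LW} observed that gradient descent on a smoothed amplitude loss, their smooth amplitude flow (SAF), works with fewer than the roughly $4n$ measurements needed to determine all complex signals. For the model \eqref{eq:cdp} they asked whether fewer than four masks could be used, and they recovered an image from three in $95\%$ of their trials. They left the theory of this regime open. The main difficulty is that \eqref{eq:cdp} contains only $O(n)$ random bits. A single product $\bU_k\z$ typically reveals the whole mask, so the conditioning arguments behind sharp results for Gaussian and Haar matrices are unavailable.

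\subsection{Prior art}

For suitable independent random masks, PhaseLift recovers a fixed signal from $O(\log^4n)$ patterns \cite{CLS}. This was reduced to $O(\log^2n)$ in \cite{GKK} and to $O(\log n)$ in \cite{HL}. Nonconvex methods in the polylogarithmic regime are studied in \cite{CJWX,HW}. These results use masks of nonconstant modulus and allow spiky signals, for which $\log n$ masks can be necessary \cite{GKK}. A few patterns are known to determine most signals if the masks are designed to interfere with each other \cite{CESV}, or if the patterns are oversampled \cite{Fan}. Neither statement concerns the model \eqref{eq:cdp}.

Sharp thresholds are known for more random matrices. For Gaussian measurements they come from spectral methods \cite{MM} and approximate message passing \cite{MXM,CSX}. For rotationally invariant matrices the corresponding algorithm is vector approximate message passing (VAMP), a form of expectation propagation \cite{RSF,SRF,ZJVM}. Maillard et al.\ \cite{MLKZ} computed numerically that it needs about $2.265\,n$ complex Haar measurements. Experiments indicate that Haar predictions also describe Fourier-based measurements \cite{MDXMW,MLKZ}.

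The closest rigorous work on this universality is by Dudeja and Bakhshizadeh \cite{DB}. They treat \emph{linearized} message passing for a subsampled Hadamard matrix and a \emph{Gaussian} signal. Nonlinear iterations are treated in \cite{DLS,WZF} for real matrices randomized by signs or by signed permutations. To our knowledge, no published result covers nonlinear iterations for \eqref{eq:cdp} with a deterministic signal.

\subsection{This work}

We prove three results.
\begin{itemize}
\item Three masks suffice to recover a fixed spread signal to any fixed accuracy in nearly linear time (Theorem~\ref{thm:three}).
\item For every fixed $K$, first-order methods have the same limit for CDP as for independent Haar matrices, whatever the spread signal (Theorem~\ref{thm:univ}). This class includes SAF with a fixed step size.
\item With two masks these methods cannot amplify a weak guess, whereas with three masks any positive correlation is enough (Theorems~\ref{thm:three} and~\ref{thm:two}).
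\end{itemize}
Recovery is meant as in the message passing literature: $n\to\infty$ first, and then the number of iterations grows. We do not prove exact recovery at finite $n$.

Our iteration is an instance of expectation propagation and is not the algorithm of \cite{LW}. What is new is its analysis for CDP. Tree expansions of iterative algorithms appear in \cite{BLM,JP} for matrices with independent entries. Here the trees are labelled by additive relations between sites. The analysis of the initialization adapts the encoding of walks from \cite{FK} and the nonbacktracking reduction used in \cite{BC}. The lower bound follows the orthogonalization idea of \cite{MW}.

Section~\ref{sec:method} describes the algorithm, Section~\ref{sec:theory} gives the guarantees, and Section~\ref{sec:two} treats two masks. The supporting lemmas are proved in the appendices.

Inner products are conjugate-linear in the first argument. Vectors indexed by sites carry the Euclidean norm. Vectors indexed by frequencies carry the averaged norm $(n^{-1}\sum_\omega|y(\omega)|^2)^{1/2}$, so each $\bU_k$ is unitary. In particular $\norm\x=\norm{\bm b_1}$ is observed, and we take $\norm\x=1$. Functions of vectors act entrywise, and $\dist(\z,\x)=\min_\theta\norm{e^{\mathrm i\theta}\z-\x}$. A standard complex Gaussian is circular with $\E|G|^2=1$. Limits are taken as $n\to\infty$, in probability, and $W_2$ is the quadratic Wasserstein distance.

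\section{A smooth amplitude method for three masks}\label{sec:method}

\subsection{The loss function}

Luo and Wang mention $\log\cosh$ as a possible smoothing of the absolute value. Its complex analogue is $\log I_0$, where $I_0,I_1$ denote the modified Bessel functions. For $v>0$ put
\[
 \ell_v(y,b)=\frac{|y|^2+b^2}{2}-\frac v2\log I_0\Big(\frac{2b|y|}{v}\Big),\qquad
 L_{k,v}(\z)=\frac1n\sum_\omega\ell_v\big((\bU_k\z)(\omega),b_k(\omega)\big).
\]
As $v\to0$, $\ell_v$ tends to the amplitude loss $\frac12(|y|-b)^2$. The gradient is
\[
 \nabla L_{k,v}(\z)=\z-\bU_k^{-1}g_v(\bU_k\z,\bm b_k),\qquad
 g_v(y,b)=b\,\frac{I_1(2b|y|/v)}{I_0(2b|y|/v)}\,\frac y{|y|},\qquad g_v(0,b)=0.
\]
Let $G,W$ be independent standard complex Gaussians and $Y=G+\sqrt v\,W$. By Bayes' rule, $g_v(Y,|G|)=\E[G\mid Y,|G|]$. Define
\begin{equation}\label{eq:psi}
 \cE(v)=\E\big|G-g_v(Y,|G|)\big|^2,\qquad
 \Psi(v)=\frac1{\cE(v)}-1-\frac1v,\qquad
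 \phi_v(y,b)=\frac{g_v(y,b)-\cE(v)\,y/v}{\cE(v)\Psi(v)}.
\end{equation}
The following properties are proved in Appendix~\ref{app:prop}.

\begin{property}\label{p:gain}
$v\,\Psi(v)\ge1/1.99$ for all $v>0$.
\end{property}
\begin{property}\label{p:orth}
$\phi_v(Y,|G|)=G+F$, where $\E[\bar GF]=\E[\bar WF]=0$ and $\E|F|^2=1/\Psi(v)$.
\end{property}
\begin{property}\label{p:small}
There is $s_1\in(0,\frac12)$ such that $\Psi(1/s)\le s-s^2$ for $0<s\le s_1$.
\end{property}

\subsection{Algorithm}

The initialization is spectral, with weights of the type used in \cite{MM,MDXMW}. Let
\[
 \bQ_k=\bU_k^{-1}\diag\Big(\frac1{\bm b_k^2+1/2}\Big)\bU_k,\qquad \bQ=\bQ_1+\bQ_2+\bQ_3 .
\]
It needs two absolute constants $\kappa$ and $v_0$. Put $\beta=|G|^2+\frac12$ and $J=c\beta/(1+\kappa\beta)$, where $c=c(\kappa)$ is chosen so that $\E J=1$. The quantity $\E[J|G|^2]$ equals $5/3$ at $\kappa=0$ and tends to $1$ as $\kappa\to\infty$. Fix $\kappa>0$ with $\E[J|G|^2]=3/2$, and set
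\begin{equation}\label{eq:v0}
 v_0=\frac{2\,\E[(J-1)^2|G|^2]-1/2}{1-2\Var J}.
\end{equation}
The proof of Lemma~\ref{lem:init} shows that $0<v_0<\infty$.

The algorithm keeps one estimate for each mask. Each estimate is updated by gradient steps on the \emph{other} two patterns. All scalar parameters are independent of the data.

\begin{algorithm}[ht]
\caption{Smooth amplitude iteration with three masks}\label{alg}
\begin{algorithmic}[1]
\State Let $\tilde\z$ be a unit eigenvector for the smallest eigenvalue of $\bQ$.
\State For $k=1,2,3$, let $\z_k^0$ be $(\kappa+\bQ_k)\tilde\z$ rescaled to norm $\sqrt{1+v_0}$.
\For{$t=0,1,\dots,T-1$}
\State $\alpha_t=1-\cE(v_t)/v_t,\quad \mu_t=1/\big(2\cE(v_t)\Psi(v_t)\big),\quad v_{t+1}=1/\big(2\Psi(v_t)\big)$
\State $\z_k^{t+1}=\mu_t\sum_{l\ne k}\big(\alpha_t\z_l^t-\nabla L_{l,v_t}(\z_l^t)\big)$ for $k=1,2,3$
\EndFor
\State \Return $\z_1^T$
\end{algorithmic}
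\end{algorithm}

By \eqref{eq:psi}, the update is the same as
\begin{equation}\label{eq:update}
 \z_k^{t+1}=\frac12\sum_{l\ne k}\bU_l^{-1}\phi_{v_t}(\bU_l\z_l^t,\bm b_l).
\end{equation}

\section{Theoretical guarantees for global convergence}\label{sec:theory}

A \emph{guess of quality} $q_0\in(0,1)$ is a deterministic unit vector $\w$ with $\norm\w_\infty\to0$ and $|\ip{\w,\x}|^2=q_0$, where $q_0$ does not depend on $n$.

\begin{thm}\label{thm:three}
There is an absolute constant $C_0$ with the following property. Let $K=3$, and let $\x$ be any sequence of deterministic unit vectors with $\norm\x_\infty\le(\log n)^{-C_0}$. Then, for every fixed $t$ and $k$, the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:main}
 \dist(\z_k^t,\x)^2\longrightarrow v_t\le0.995^{\,t}\,v_0 .
\end{equation}
If instead the iteration starts from a guess, with $\z_k^0=\w/\sqrt{q_0}$ and $v_0=1/q_0-1$, then \eqref{eq:main} holds for every $q_0\in(0,1)$ under the weaker assumption $\norm\x_\infty\to0$.
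\end{thm}

Lemma~\ref{lem:init} gives a constant spectral gap, so $O(\log n)$ steps of the power method on $6-\bQ$, from a random start, compute $\tilde\z$ up to $o(1)$. Any fixed accuracy $\varepsilon$ is therefore reached with $O(\log n+\log\frac1\varepsilon)$ fast Fourier transforms.

Some flatness is necessary. Suppose that $n_2=1$ and $\x$ is supported on $s=\lfloor\frac1{10}\log n\rfloor$ consecutive sites. Independently on each of about $n/s$ disjoint translates of the support, the three masks repeat their values with probability $64^{-s}\ge n^{-1/2}$. So with probability tending to one, a translate of $\x$ has the same data as $\x$. Such a signal can have $\norm\x_\infty=s^{-1/2}$.

The proof of Theorem~\ref{thm:three} rests on an exact description of the large-$n$ limit of \eqref{eq:cdp}.

\subsection{The limit model}

Fix $K\ge2$ and $r\ge1$. Let $\x^{(1)}=\x,\x^{(2)},\dots,\x^{(r)}$ be deterministic orthonormal vectors with
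\[
 \epsilon:=\max_a\norm{\x^{(a)}}_\infty\to0 .
\]
Call $\phi:\C^p\to\C$ \emph{admissible} if it is continuous, has at most linear growth, and satisfies $\phi(e^{\mathrm i\theta}y)=e^{\mathrm i\theta}\phi(y)$. A \emph{computation} is a finite list of vectors that begins with $\x^{(1)},\dots,\x^{(r)}$. Each later vector is a linear combination of earlier ones, or is obtained from earlier ones as
\begin{equation}\label{eq:op}
 \bU_k^{-1}\phi(\bU_k\z_1,\dots,\bU_k\z_p),\qquad \phi\text{ admissible}.
\end{equation}
The length, the coefficients and the functions do not depend on $n$. Since $\bm b_k=|\bU_k\x|$, the function in \eqref{eq:op} may use $\bm b_k$. Thus \eqref{eq:update} and the gradient step of SAF are built from these operations.

Define \emph{trees} recursively. There are $r$ trees of colour $0$, the leaves $1,\dots,r$. A tree of colour $k\in\{1,\dots,K\}$ is a pair $\tau=(\tau^+,\tau^-)$ of finite multisets of trees of colours other than $k$, with $|\tau^+|=|\tau^-|+1\ge2$. Their members are the positive and negative children of the root. Let $\cZ$ be the complex Hilbert space with orthonormal basis $(\mathsf e_\tau)$ indexed by trees. It splits by colour as $\cZ_0\oplus\dots\oplus\cZ_K$. We write $\sx=\mathsf e_1$.

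For each $k\ge1$, take independent standard complex Gaussians $\gamma_\tau$ indexed by the trees of colour other than $k$. Let $H_k$ be the space of square-integrable functions $F$ of these variables with $F(e^{\mathrm i\theta}\gamma)=e^{\mathrm i\theta}F(\gamma)$. The Wick monomials with one more unconjugated than conjugated factor form an orthogonal basis of $H_k$ \cite[Chapter 3]{Jan}. Those of degree one are the $\gamma_\tau$, and the others correspond bijectively to the trees of colour $k$. Hence
\[
 \sU_k\mathsf e_\tau=
 \begin{cases}
 \gamma_\tau,&\text{if $\tau$ does not have colour $k$},\\[2pt]
 \text{the normalization of }\ {:}\prod_{\sigma\in\tau^+}\gamma_\sigma\prod_{\sigma\in\tau^-}\bar\gamma_\sigma{:}\ ,&\text{if $\tau$ has colour $k$},
 \end{cases}
\]
defines a unitary map $\sU_k:\cZ\to H_k$. We write $G=\sU_k\sx$. The construction has the following consequence, which we use repeatedly.
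\begin{quote}
$(*)$\quad $\sU_k$ maps $\cZ_k^\perp$ onto a space of jointly circular Gaussian variables. If $F\in H_k$ is a function of some of these variables and is orthogonal to them, then $\sU_k^{-1}F\in\cZ_k$.
\end{quote}
Indeed, every variable in that space is a combination of the given ones plus an independent centred Gaussian, so $F$ is orthogonal to the whole space.

\begin{thm}\label{thm:univ}
Let $\z_1,\dots,\z_p$ be a computation. Let $\sz_1,\dots,\sz_p\in\cZ$ result from the same operations, with $\mathsf e_a$ and $\sU_k$ in place of $\x^{(a)}$ and $\bU_k$. Then $\ip{\z_i,\z_{i'}}\to\ip{\sz_i,\sz_{i'}}$ for all $i,i'$. For every $k$, the empirical law over frequencies of $(\bU_k\z_1,\dots,\bU_k\z_p)$ converges in $W_2$ to the law of $(\sU_k\sz_1,\dots,\sU_k\sz_p)$. The same limits hold if the $\bU_k$ are replaced by independent Haar unitary maps.
\end{thm}

\begin{proof}
For both ensembles, Lemma~\ref{lem:tree} in Appendix~\ref{app:lem} constructs random vectors $\z_\tau$, equal to $\x^{(a)}$ at the leaves, for which the conclusions hold with limits $\mathsf e_\tau$. For a random vector $\z$, write $\z\Rightarrow\sz$ if
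\[
 \norm\z\to\norm\sz\quad\text{and}\quad\ip{\z_\tau,\z}\to\ip{\mathsf e_\tau,\sz}\ \text{ for every }\tau .
\]
The $\z_\tau$ are asymptotically orthonormal. So if $\z\Rightarrow\sz$ and $S$ is a finite set of trees, then
\[
 \Big\|\z-\sum_{\tau\in S}\ip{\mathsf e_\tau,\sz}\z_\tau\Big\|^2\to\sum_{\tau\notin S}|\ip{\mathsf e_\tau,\sz}|^2,
\]
which can be made arbitrarily small. Since $\bU_k$ and $\sU_k$ are isometries, the conclusions of the theorem hold for any finite family with $\z_i\Rightarrow\sz_i$. Also, $\Rightarrow$ respects linear combinations.

Now let $\z$ be given by \eqref{eq:op}. Both $\norm\z^2$ and $\ip{\z_\tau,\z}$ are empirical averages of continuous functions of $(\bU_k\z_\tau,\bU_k\z_1,\dots,\bU_k\z_p)$ with quadratic growth. By $W_2$ convergence, $\z\Rightarrow\sU_k^{-1}\phi(\sU_k\sz_1,\dots,\sU_k\sz_p)$. Induction finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}

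The iteration commutes with a global phase, so we may choose the phase of $\tilde\z$ or $\w$. We claim that
\begin{equation}\label{eq:ind}
 \z_k^t\Rightarrow\sx+\sh_k^t,\qquad \sh_k^t\perp\sx,\qquad \sh_k^t\perp\cZ_k,\qquad\norm{\sh_k^t}^2=v_t .
\end{equation}
For $t=0$ and the spectral start, this is Lemma~\ref{lem:init}. For a guess, write $\w=\sqrt{q_0}\,\x+\sqrt{1-q_0}\,\x^{(2)}$ and take $\sh_k^0=\sqrt{v_0}\,\mathsf e_2$.

Assume \eqref{eq:ind}. By $(*)$, $\sU_l(\sx+\sh_l^t)=G+\sqrt{v_t}\,W$ with $W$ standard and independent of $G$. Property~\ref{p:orth} and $(*)$ give
\[
 \bU_l^{-1}\phi_{v_t}(\bU_l\z_l^t,\bm b_l)\Rightarrow\sx+\mathsf f_l,\qquad \mathsf f_l\in\cZ_l,\qquad\norm{\mathsf f_l}^2=1/\Psi(v_t).
\]
By \eqref{eq:update}, $\sh_k^{t+1}=\frac12\sum_{l\ne k}\mathsf f_l$. This vector is orthogonal to $\sx$ and $\cZ_k$, and its squared norm is $1/(2\Psi(v_t))=v_{t+1}$. So \eqref{eq:ind} holds for all $t$, and
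\[
 \dist(\z_k^t,\x)^2=\norm{\z_k^t}^2+1-2|\ip{\x,\z_k^t}|\to v_t .
\]
Finally, $v_{t+1}\le0.995\,v_t$ by Property~\ref{p:gain}. \qed

\medskip
The conclusion persists if every amplitude is perturbed arbitrarily by at most $\eta_n\to0$. Indeed, $\bQ$ then changes by $O(\eta_n)$ in operator norm, and the limiting empirical laws are unchanged.

\section{A barrier at two masks}\label{sec:two}

A \emph{first-order method} starts from a guess $\w$ and performs a fixed finite sequence of linear combinations and operations
\[
 (\z_1,\dots,\z_p)\mapsto\bU_k^{-1}\phi(\bU_k\z_1,\dots,\bU_k\z_p,\bm b_k),
\]
where $(y,G)\mapsto\phi(y,|G|)$ is admissible. Memory, momentum and changing losses are all allowed.

\begin{thm}\label{thm:two}
Let $K=2$ and $\norm\x_\infty\to0$. There is an absolute constant $q_1>0$ such that, if $q_0\le q_1$, every vector $\z$ produced by a first-order method from a guess of quality $q_0$ satisfies
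\[
 |\ip{\x,\z}|^2\le3\sqrt{q_0}\,\norm\z^2+o(1).
\]
\end{thm}

\begin{proof}
By Theorem~\ref{thm:univ} we may work in $\cZ$, starting from $\mathsf w=\sqrt{q_0}\,\sx+\sqrt{1-q_0}\,\mathsf e_2$. For a subspace $V$, let $s(V)$ be the least $s$ such that $|a|^2\le s\norm\sh^2$ whenever $a\sx+\sh\in V$ and $\sh\perp\sx$. Put $\sigma^2=s(\C\mathsf w)=q_0/(1-q_0)$. Take $q_1$ so small that $\sigma+\sigma^2\le s_1$ and $2\sigma+\sigma^2\le3\sqrt{q_0}$.

We maintain finite-dimensional spaces $V_k\subset\C\sx\oplus\cZ_k$, initially zero, and write $V_k'=\C\mathsf w+V_{3-k}$. They satisfy:
\begin{enumerate}
\item[(i)] every vector produced so far lies in $\C\mathsf w+V_1+V_2$;
\item[(ii)] every element of $\sU_kV_k$ is a function of $|G|$ and the Gaussian space $\sU_kV_k'$;
\item[(iii)] $s(V_k)\le\sigma$.
\end{enumerate}
Suppose that the next vector is $\sU_k^{-1}F$. By (i) and (ii), $F$ is a function of $|G|$ and $\sU_kV_k'$. Project $F$ onto $\sU_k(V_k'+\C\sx)$ and apply $(*)$ to the remainder. This shows that $\sU_k^{-1}F$, minus an element of $V_k'$, lies in $\C\sx\oplus\cZ_k$. Adjoin this difference to $V_k$. Then (i) and (ii) still hold.

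For (iii), put $s=s(V_k')$. By Cauchy--Schwarz, $0<s\le\sigma^2+\sigma$. Let $\sx+\sh$ be the shortest element of $V_k'$ whose $\sx$-coefficient is one. Its image under $\sU_k$ is $Y=G+\sqrt v\,W$ with $v=1/s$. By minimality, $V_k'\cap\sx^\perp$ is orthogonal to $\sh$, so its image is independent of $(G,W)$. Hence
\[
 \E[G\mid\sU_kV_k',|G|]=g_v(Y,|G|).
\]
Take any $a\sx+\mathsf f\in V_k$ with $\mathsf f\in\cZ_k$, and let $D=\sU_k(a\sx+\mathsf f)-a\phi_v(Y,|G|)$. By Property~\ref{p:orth}, $D$ is orthogonal to $G$ and $Y$. By (ii) it is then also orthogonal to $g_v(Y,|G|)$, and hence to $\phi_v(Y,|G|)$. Therefore $|a|^2+\norm{\mathsf f}^2\ge|a|^2(1+1/\Psi(v))$. With Property~\ref{p:small} this gives
\[
 s(V_k)\le\Psi(1/s)\le s-s^2\le(\sigma+\sigma^2)-(\sigma+\sigma^2)^2\le\sigma .
\]
So (iii) holds. Finally, Cauchy--Schwarz gives $s(\C\mathsf w+V_1+V_2)\le\sigma^2+2\sigma\le3\sqrt{q_0}$.
\end{proof}

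\section{Conclusion}

On a fixed spread signal, first-order methods behave in the same way for coded diffraction patterns as for Haar measurements. As a consequence, three masks suffice for recovery to any fixed accuracy, and three is the least number with which such methods can amplify an arbitrarily weak guess. Theorem~\ref{thm:two} is not an information-theoretic bound, and it does not cover methods that use prior knowledge such as positivity. Two questions remain open here: exact recovery from three masks at finite $n$, and convergence with three masks for the particular loss of \cite{LW}. From a given guess, Theorem~\ref{thm:univ} reduces the asymptotic form of the second question to a deterministic iteration in $\cZ$.

\appendix

\section{Supporting lemmas for Section~\ref{sec:theory}}\label{app:lem}

\begin{lem}\label{lem:tree}
In the setting of Theorem~\ref{thm:univ}, for either ensemble, there are random vectors $\z_\tau$, equal to $\x^{(a)}$ at the leaves, with the following property. For each $k$ and each finite set of trees, the empirical law of $(\bU_k\z_\tau)_\tau$ converges in $W_2$ to the law of $(\sU_k\mathsf e_\tau)_\tau$.
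\end{lem}

\begin{proof}
We begin with CDP.

\emph{Step 1: definition.} A labelling of $\tau$ assigns distinct sites $j(u)$ to its leaves. A leaf of type $a$ has weight $w(u)=x^{(a)}_{j(u)}$. For an inner vertex $u$ of colour $l$, with positive children $u^+$ and negative children $u^-$, put
\[
 j(u)=\sum_{c\in u^+}j(c)-\sum_{c\in u^-}j(c),\qquad
 w(u)=\overline{d_l(j(u))}\prod_{c\in u^+}d_l(j(c))w(c)\prod_{c\in u^-}\overline{d_l(j(c))w(c)} .
\]
Let the $j$th entry of $\hat\z_\tau$ be the sum of $w(\mathrm{root})$ over the labellings with $j(\mathrm{root})=j$. Put $\z_\tau=\aut(\tau)^{-1/2}\hat\z_\tau$, where $\aut(\tau)$ counts the automorphisms that preserve colours, signs and leaf types.

Fix $k$. For $\tau$ of colour other than $k$, write $X_\tau=\bU_k\hat\z_\tau$. A \emph{restricted product} is a product of factors $X_\tau$ or $\bar X_\tau$ in whose expansion we keep only the terms where all leaves have distinct sites. A single factor is a restricted product. If $\tau$ has colour $k$, then $\bU_k\hat\z_\tau$ is exactly the restricted product of the $X_\sigma$, $\sigma\in\tau^+$, and the $\bar X_\sigma$, $\sigma\in\tau^-$.

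\emph{Step 2: leaves are paired.} Consider $\E\prod_iP_i(\omega_i)$ for fixed restricted products $P_i$, and expand over labellings. Give each vertex the sign $s(u)=\pm1$ that records whether it is conjugated an even or odd number of times. Regard each root as having a parent of colour $k$. An inner vertex of colour $l$ whose parent has colour $l'$ contributes the mask factor $(d_{l'}\bar d_l)(j(u))^{s(u)}$. A leaf whose parent has colour $l'$ contributes $d_{l'}(j(u))^{s(u)}$.

Multiplying all $K$ masks at one site by $\mathrm i$ preserves their law and leaves the factors of inner vertices unchanged. So a term has zero expectation unless the signs of the leaves at each site sum to $0$ modulo $4$. In particular no leaf is alone at its site. A group of two leaves, summed over its site, contributes at most $1$ in absolute value. A larger group contributes at most $\epsilon$. Up to $O(\epsilon)$ we may therefore assume that the leaves form pairs, at distinct sites $y_1,\dots,y_L$. The two leaves of a pair have opposite signs and lie in different $P_i$.

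\emph{Step 3: trees are paired.} Fix the pairing. The absolute weight of $(y_1,\dots,y_L)$ is dominated by a product of probability measures with atoms at most $\epsilon^2$. Each $j(u)$ is a linear form in the $y_i$. Its support consists of the variables at the leaves below $u$, and such a leaf $c$ has coefficient $s(u)s(c)$. An equation $2y=j$ has at most four solutions. Hence two different forms take the same value only on a set of weight at most $4\epsilon^2$. Outside these sets, the expectation factorizes over distinct forms.

Each variable occurs in exactly two factors, and within a factor the supports increase strictly toward the root. So the form of an inner vertex $u$ is shared by at most one other vertex $u'$, which is an inner vertex of another factor. If there is no such vertex, the expectation vanishes. Otherwise $s(u')=-s(u)$, because paired leaves have opposite signs. Since $\E d=\E d^2=0$, the expectation then vanishes unless $u$ and $u'$ have the same colour and their parents have the same colour.

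Thus in a surviving term every inner vertex has a partner. If $u$ is a root, the root above $u'$ has its own partner in the factor of $u$. Comparing supports shows that $u'$ is that root. So the two factors have the same variables. The partner map preserves supports, hence is an isomorphism of rooted trees. It preserves colours and reverses every $s(u)$. Factors consisting of one leaf must then be paired with each other. Conversely, for any such system of isomorphisms the mask factors cancel identically.

Restoring the excluded values of the $y_i$ costs $O(\epsilon^2)$. We obtain, uniformly in the frequencies,
\begin{equation}\label{eq:wick}
 \E\prod_iP_i(\omega_i)=\sum_{\text{matchings}}\ \prod_{\{X_\tau(\omega),\,\bar X_{\tau'}(\omega')\}}c_{\tau\tau'}(\omega-\omega')+O(\epsilon).
\end{equation}
The sum is over perfect matchings of unconjugated with conjugated factors that have no pair inside one $P_i$. Here $c_{\tau\tau'}(\omega)$ is a sum over the isomorphisms $\tau\to\tau'$ that preserve colours and signs. Each summand is a product, over the matched leaves, of
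\[
 \sum_jx^{(a)}_j\,\overline{x^{(a')}_j}\,\chi_\omega(j)
\]
or its conjugate, where $a,a'$ are the two leaf types. This sum equals $\bm 1_{a=a'}$ at $\omega=0$. It is bounded by $1$, and by Parseval its mean square over $\omega$ is at most $\epsilon^2$. Therefore $c_{\tau\tau'}(0)=\aut(\tau)\bm 1_{\tau=\tau'}$ and $n^{-1}\sum_\omega|c_{\tau\tau'}(\omega)|\to0$.

\emph{Step 4: conclusion.} At a single frequency, the main term of \eqref{eq:wick} is the diagram formula \cite[Chapter 3]{Jan} for the expectation of a product of Wick monomials in the variables $\aut(\tau)^{1/2}\gamma_\tau$. At two independent uniform frequencies, the matchings that join them are negligible. So the empirical average of $\prod_iP_i$ converges in $L^2$ to the Gaussian value.

In particular, any finite family of the $X_\tau$ converges empirically, with all moments, to independent Gaussians. Moreover, the empirical mean square of the difference between a restricted product and the corresponding Wick polynomial of the $X_\tau$ tends to zero, since it is a combination of such averages. For $\tau$ of colour $k$, the squared norm of this Wick polynomial is the product of $\aut(\sigma)$ over the children and of the factorials of their multiplicities in $\tau^+$ and in $\tau^-$. This equals $\aut(\tau)$, which proves the lemma for CDP.

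\emph{Haar maps.} Process the trees with children first. For $\tau$ of colour $k\ge1$, let $\z_\tau$ be $\bU_k^{-1}$ applied to the normalized Wick monomial of the vectors $\bU_k\z_\sigma$ of its children. Then reveal $\bU_l\z_\tau$ for every $l$ other than the colour of $\tau$. Given what has been revealed, each $\bU_l$ is Haar between the orthogonal complements of finitely many known vectors. By induction, each new argument of $\bU_l^{\pm1}$ is asymptotically a unit vector orthogonal to these. Its image is therefore a normalized independent Gaussian vector, times $1+o(1)$, plus a combination of known vectors with coefficients $o(1)$. The law of large numbers then gives convergence of all empirical moments on the frequency side and asymptotic orthonormality on the site side. This continues the induction.
\end{proof}

From now on $K=3$, $r=1$ and $\epsilon=\norm\x_\infty$. Define the Hermitian matrices
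\[
 \bC_k=\bU_k^{-1}\diag(\bm b_k^2-1)\bU_k-\x\x^*+\diag(|\x|^2).
\]
Let $\bm B$ be the $3\times3$ block matrix whose $(k,l)$ block is $\bC_l$ for $l\ne k$ and zero for $l=k$.

\begin{lem}\label{lem:walk}
There is an absolute constant $C$ such that, if $t\ge2$ and $\epsilon\le t^{-C}$, then
\[
 \E\norm{\bm B^t}_F^2\le n\,2^t\,t^C .
\]
\end{lem}

\begin{proof}
\emph{Step 1: walks.} Expanding $\bm b_k^2$ gives
\[
 \bC_k(j',j)=\sum_{\substack{a,a':\ j+a=j'+a'\\ a'\notin\{a,j\}}}d_k(j)\,d_k(a)\,\overline{d_k(j')}\,\overline{d_k(a')}\;x_a\bar x_{a'} .
\]
In each term, $\{j,a\}$ and $\{j',a'\}$ are disjoint. Put $p=2t$. A \emph{walk} consists of sites $j_0,\dots,j_p=j_0$ and, for each step $i=1,\dots,p$, a colour $k_i$ and two \emph{marks} $a_i,a_i'$ such that
\begin{equation}\label{eq:step}
 j_{i-1}+a_i=j_i+a_i',\qquad\{j_{i-1},a_i\}\cap\{j_i,a_i'\}=\emptyset .
\end{equation}
We require $k_{i+1}\ne k_i$ except possibly for $i\in\{t,p\}$, where $k_{p+1}=k_1$. Call a walk \emph{balanced} if its mask monomial is identically one. Then $\E\norm{\bm B^t}_F^2$ is at most three times the total weight $\prod_i|x_{a_i}||x_{a_i'}|$ of the balanced walks.

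The \emph{visit} $j_i$, for $1\le i\le p$, contributes $(d_{k_{i+1}}\bar d_{k_i})(j_i)$ to the monomial. The marks contribute $d_{k_i}(a_i)$ and $\bar d_{k_i}(a_i')$. The \emph{degree} of a site is its number of visits and marks, so the degrees sum to $3p$. In a balanced walk:
\begin{enumerate}
\item[(a)] each site carries an even number of marks;
\item[(b)] at most two sites, namely $j_t$ and $j_p$, have degree one;
\item[(c)] if a site carries two marks and nothing else, they have the same colour and exactly one of them is primed.
\end{enumerate}
Pair the marks at each site consecutively in time, and call the first of each pair \emph{fresh}. The weight is the product of $|x_a|^2$ over the fresh marks. We may thus regard the fresh marks as independent samples from the distribution $|\x|^2$. The \emph{type} of a step is its number of fresh marks. If $p_i$ steps have type $i$, then $2p_2+p_1=p$.

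\emph{Step 2: accidents.} At step $i$, the \emph{old} sites are $j_0$ and the sites of earlier steps. If the step has type $1$ or $2$, its \emph{new} sites are its fresh marks and $j_i$. Such a step is \emph{generic} if:
\begin{itemize}
\item its new sites are distinct and are not old;
\item in the case of type $2$, \eqref{eq:step} is, up to order, the only relation $y_1+y_2=y_3+y_4$ with disjoint sides that holds among old and new sites and involves a new site.
\end{itemize}
Otherwise the step is an \emph{accident}.

Given the past and the non-fresh marks, the probability that a step obeys \eqref{eq:step} and is an accident is $O(p^3\epsilon^2)$. For the first condition this is immediate, because \eqref{eq:step} excludes $j_i=a_i$. For the second there are $O(p^3)$ candidate relations. Substituting $j_i=j_{i-1}+a_i-a_i'$ turns each into $ca_i+c'a_i'=\text{const}$ with $|c|,|c'|\le4$. This has probability at most $16\epsilon^2$ unless $c=c'=0$. In that case the relation reads $j_i+a_i'=a_i+y$, which forces $y=j_{i-1}$.

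\emph{Step 3: few irregular steps.} Consider a balanced walk with $N$ accidents and $V$ distinct sites. A generic step of type $2$ creates three sites, and one of type $1$ creates two. So
\[
 V\ge3p_2+2p_1-3N=\tfrac32p+\tfrac12p_1-3N .
\]
By (b), $\sum(\deg-2)_+\le3p-2V+2$. It follows that
\[
 p_1+\sum(\deg-2)_+\le6N+2,\qquad V\le\tfrac32p+1 .
\]
Call a site \emph{clean} if it has degree two and was created by a generic step of type $2$. Such steps create at least $3(p_2-N)=\frac32p-O(N+1)$ sites. Hence the sites that are not clean have total degree $O(N+1)$.

Call step $i$ \emph{regular} if $i\notin\{1,t+1\}$, its four sites are clean, and it has type $0$ or is generic of type $2$. All but $O(N+1)$ steps are regular.

\emph{Step 4: regular steps of type $0$ retrace.} Let $i$ be such a step, and let $s<i$ be the last step that created one of its four sites. By genericity of $s$, the relation \eqref{eq:step} for $i$ coincides, up to order, with that for $s$. The sites $a_s,a_s'$ are thus clean, so by (a) each carries two marks and no visit. By (c),
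\[
 a_i=a_s',\qquad a_i'=a_s,\qquad k_i=k_s,\qquad\text{and hence}\qquad j_{i-1}=j_s .
\]
So $s$ is the step that created the current site $j_{i-1}$. The colour and marks of step $i$ are therefore determined by the past. Also $s\ne i-1$, since $k_i\ne k_{i-1}$. Consequently, in a run of regular steps, all steps of type $0$ precede all steps of type $2$.

\emph{Step 5: encoding.} Record the positions of the irregular steps. For each of them record its colour, whether it is an accident, which marks are fresh, and the partners of the other marks. Record also where each regular run switches type. There are $t^{O(N+1)}$ such records. Next record $j_0$, in $n$ ways, and the colours of the regular steps of type $2$, in at most $2^{p_2}\le2^t$ ways.

Given these data, the walk is reconstructed step by step from its fresh marks. By Step 2, the walks with given data have total weight at most $(O(p^3\epsilon^2))^N$. So for an absolute constant $C'$,
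\[
 \E\norm{\bm B^t}_F^2\le n\,2^t\,t^{C'}\sum_{N\ge0}(t^{C'}\epsilon^2)^N .
\]
The lemma follows with $C=C'+1$.
\end{proof}

\begin{lem}\label{lem:init}
Let $C_0=C+1$ and $\epsilon\le(\log n)^{-C_0}$. With probability tending to one, the two smallest eigenvalues of $\bQ$ differ by at least a positive absolute constant. For a suitable phase of $\tilde\z$, the vectors $\z_k^0$ of Algorithm~\ref{alg} satisfy \eqref{eq:ind}.
\end{lem}

\begin{proof}
\emph{Step 1: a lower bound at finite $n$.} Apply Lemma~\ref{lem:walk} with $t=\lceil20\log n\rceil$. By Markov's inequality, the spectral radius of $\bm B$ is less than $3/2$ outside an event of probability at most $nt^C(8/9)^t\to0$. We work outside this event.

Cauchy--Schwarz over frequencies gives $\x\x^*\preceq\bU_k^{-1}\diag(\bm b_k^2)\bU_k$, so $\bC_k\succeq-1$. For $\zeta\ge3/2$ let $\bm M_\zeta=\sum_k\bC_k(\zeta+\bC_k)^{-1}$. If $\bm M_\zeta\bm y=\bm y\ne0$, then the vectors $\bm y_k=(\zeta+\bC_k)^{-1}\bm y$ satisfy
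\[
 \sum_{l\ne k}\bC_l\bm y_l=\bm y-\bC_k\bm y_k=\zeta\bm y_k .
\]
This would make $\zeta$ an eigenvalue of $\bm B$, which is excluded. Since $\bm M_\zeta$ is Hermitian and tends to zero as $\zeta\to\infty$, continuity gives $\bm M_{3/2}\prec1$. Equivalently, $\sum_k(\frac32+\bC_k)^{-1}\succ\frac43$.

Now $\frac32+\bC_k$ differs from $\bQ_k^{-1}-\x\x^*\succeq\frac12$ by at most $\epsilon^2$ in norm. Also $\ip{\x,\bQ_k\x}\le\frac23$ by Jensen's inequality. The Sherman--Morrison formula gives
\begin{equation}\label{eq:bulk}
 \bQ+3\sum_k(\bQ_k\x)(\bQ_k\x)^*\succeq\tfrac43-o(1).
\end{equation}

\emph{Step 2: the limit operator.} Let $\sQ_k=\sU_k^{-1}\beta^{-1}\sU_k$ and $\sQ=\sum_k\sQ_k$, where $\beta=|G|^2+\frac12$. Take $\sh=\sh_1+\sh_2+\sh_3\perp\sx$ with $\sh_k\in\cZ_k$. By $(*)$, $W_k=\sU_k(\sh-\sh_k)$ is Gaussian and independent of $G$. Cauchy--Schwarz gives
\[
 \norm{W_k}^4=|\ip{W_k,\sU_k\sh}|^2\le\E[\beta|W_k|^2]\,\ip{\sh,\sQ_k\sh}=\tfrac32\norm{W_k}^2\ip{\sh,\sQ_k\sh}.
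\]
Since $\sum_k\norm{W_k}^2=2\norm\sh^2$, we get $\ip{\sh,\sQ\sh}\ge\frac43\norm\sh^2$ on $\sx^\perp$. So the spectrum of $\sQ$ below $4/3$ consists of at most one simple eigenvalue.

\emph{Step 3: the eigenvector.} Put $J_0=\frac23\beta$. Both $J_0$ and $J$ have mean one and increase with $|G|$, and $J/J_0$ decreases. So $J_0-J$ has mean zero and changes sign once, from negative to positive. Hence $\E[(J_0-J)(J_0+J)]\ge0$, that is, $\Var J\le\Var J_0=\frac49$.

With $W_k$ as above, the identities $\E J=1$ and $\E[J|G|^2]=\frac32$, together with $(*)$, give
\[
 \sU_k^{-1}\big[(J-1)(G+W_k)\big]=\tfrac12\sx+\sh_k',\qquad\sh_k'\in\cZ_k,
\]
\[
 \norm{\sh_k'}^2=\E[(J-1)^2|G|^2]-\tfrac14+\Var J\sum_{l\ne k}\norm{\sh_l}^2 .
\]
The constant term is positive because $J$ is not constant. The map $\sh\mapsto\sh'$ is affine, and its linear part has squared norm $2\Var J<1$. Let $\sh$ be its fixed point, and put
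\[
 \mathsf y_k=\sx+\sum_{l\ne k}\sh_l,\qquad\sz=\tfrac32\sx+\sh .
\]
The equations for the norms give $2\norm{\sh_k}^2=v_0\in(0,\infty)$, with $v_0$ as in \eqref{eq:v0}. Moreover $\sU_k\sz=J\,\sU_k\mathsf y_k$. Since $c/J=\kappa+1/\beta$, this means
\begin{equation}\label{eq:cavity}
 (\kappa+\sQ_k)\sz=c\,\mathsf y_k .
\end{equation}
Taking expectations in $J+\kappa J\beta=c\beta$ gives $c=(2+4\kappa)/3$. Summing \eqref{eq:cavity} over $k$ and using $\sum_k\mathsf y_k=2\sz$, we obtain
\[
 \sQ\sz=\lambda\sz,\qquad\lambda=2c-3\kappa=\frac{4-\kappa}3<\frac43 .
\]
Let $\su=\sz/\norm\sz$, and note that $\ip{\su,\sx}>0$.

\emph{Step 4: back to finite $n$.} Both $\bQ$ and $\sQ$ have spectrum in $[0,6]$. By the proof of Theorem~\ref{thm:univ} and polynomial approximation, $\bm y\Rightarrow\mathsf y$ implies $f(\bQ)\bm y\Rightarrow f(\sQ)\mathsf y$ for every continuous $f$.

Fix $\lambda<\lambda'<\lambda''<\frac43$. Take $f=1$ on $[0,\lambda'']$ and $f=0$ on $[\frac43,6]$. Then $f(\sQ)$ is the projection onto $\su$. So each $f(\bQ)\bQ_k\x$ is within $o(1)$ of a fixed multiple of $f(\bQ)\x$. Suppose that $\bQ$ had two eigenvalues in $[0,\lambda'']$. The span of their eigenvectors would contain a unit vector $\bm y\perp\x$. Since $f(\bQ)\bm y=\bm y$, we would have $\ip{\bQ_k\x,\bm y}=o(1)$ for each $k$, contradicting \eqref{eq:bulk}. So with probability tending to one, $\bQ$ has at most one eigenvalue in $[0,\lambda'']$.

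Next take a continuous $f$ with $f(\lambda)=1$ and $f=0$ on $[\lambda',6]$. Then $f(\bQ)\x\Rightarrow\ip{\su,\sx}\su\ne0$. Hence $\bQ$ has an eigenvalue below $\lambda'$, the gap is at least $\lambda''-\lambda'$, and $f(\bQ)\x$ is a multiple of $\tilde\z$. So $\tilde\z\Rightarrow\su$ for a suitable phase. By \eqref{eq:cavity} and $\norm{\mathsf y_k}^2=1+v_0$, we conclude that $\z_k^0\Rightarrow\mathsf y_k$. This is \eqref{eq:ind} for $t=0$.
\end{proof}

\section{Proofs of the properties of the loss function}\label{app:prop}

Write $q=1/(1+v)$ and $Z=\sqrt q\,Y$. Then $G=\sqrt q\,Z+\sqrt{1-q}\,\xi$, where $Z,\xi$ are independent standard complex Gaussians. Put $y\cdot y'=\operatorname{Re}(\bar yy')$.

\begin{proof}[Proof of Property~\ref{p:gain}]
Let $\mathcal I=\E\big|\E[\xi\mid Z,|G|]\big|^2$. Then $\cE=(1-q)(1-\mathcal I)$ and $\cE\Psi=\mathcal I$, so
\begin{equation}\label{eq:R}
 \frac1{v\Psi(v)}=\frac q{\mathcal I}-q .
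\end{equation}
By Cauchy--Schwarz, $\mathcal I\ge(\E f\cdot\xi)^2/\E|f|^2$ for every function $f$ of $(Z,|G|)$. We use two choices.

First take
\[
 f=\big(|G|^2-q|Z|^2-(1-q)\big)Z=\big(2\sqrt{q(1-q)}\;Z\cdot\xi+(1-q)(|\xi|^2-1)\big)Z .
\]
Then $\E f\cdot\xi=\sqrt{q(1-q)}$ and $\E|f|^2=(1-q)(1+3q)$. So $q/\mathcal I\le1+3q$.

Next take $f=|G|Z/|Z|-A(q)Z$, the nonlinearity studied for Gaussian matrices in \cite{MXM}. Here
\[
 A(q)=\E|G||Z|=\frac\pi4\sum_{i\ge0}\binom{1/2}{i}^2q^i=\frac\pi4\Big(1+\frac q4+\frac{q^2}{64}+\frac{q^3}{256}+\cdots\Big)
\]
by the Laguerre expansion of the modulus. We have $\E|f|^2=1-A^2$. Let $\theta$ be the angle between $G$ and $Z$. Gaussian integration by parts gives
\[
 \E f\cdot\xi=\tfrac12\sqrt{1-q}\;\E\cos\theta,\qquad2\sqrt q\,A'(q)=\tfrac12\E\cos\theta .
\]
In particular $A(1)=1$ and $A'(1)=\frac14$. Hence
\[
 \frac q{\mathcal I}\le\frac{h(q)}{4A'(q)^2},\qquad h(q)=\frac{1-A(q)^2}{1-q}.
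\]
The Taylor coefficients $h_i$ of $h$ are tail sums of those of $A^2$, so they are nonnegative. Their sum is $2A(1)A'(1)=\frac12$. The first two are $h_0=1-\pi^2/16<0.3832$ and $h_1=1-3\pi^2/32<0.0748$. For $0\le q\le1$, therefore,
\[
 h(q)\le h_0(1-q^2)+h_1(q-q^2)+\frac{q^2}2\le0.3832+0.0748\,q+0.042\,q^2\le0.3832\Big(1+\frac q4+\frac{7q^2}{64}\Big).
\]
On the other hand,
\[
 4A'(q)^2\ge\frac{\pi^2}{64}\Big(1+\frac q8+\frac{3q^2}{64}\Big)^2\ge\frac{\pi^2}{64}\Big(1+\frac q4+\frac{7q^2}{64}\Big).
\]
So $q/\mathcal I\le0.3832\cdot64/\pi^2<2.485$. Up to rounding, this is the constant $64/\pi^2-4$ of \cite{MXM}.

By \eqref{eq:R}, $\Psi>0$ and $1/(v\Psi)\le\min\{1+2q,\ 2.485-q\}\le1.99$.
\end{proof}

\begin{proof}[Proof of Property~\ref{p:orth}]
Let $\hat G=g_v(Y,|G|)$. As a conditional expectation it satisfies $\E[\bar G\hat G]=\E|\hat G|^2=1-\cE$ and $\E[\bar Y\hat G]=1$. Hence
\[
 \hat G=(1-\cE)G+\frac{\cE}{v}\,\sqrt v\,W+F_0,
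\]
where $F_0$ is orthogonal to $G$ and $W$, and $\E|F_0|^2=(1-\cE)-(1-\cE)^2-\cE^2/v=\cE^2\Psi$. Subtracting $\cE Y/v$ leaves $\cE\Psi\,G+F_0$. Dividing by $\cE\Psi$ gives the claim.
\end{proof}

\begin{proof}[Proof of Property~\ref{p:small}]
The joint density of $(G,Z)$ is
\[
 \frac1{\pi^2(1-q)}\exp\Big(-\frac{|G|^2+|Z|^2-2\sqrt q\;G\cdot Z}{1-q}\Big).
\]
Integrate over the relative angle and rescale both variables by $\sqrt{1-q}$. This gives
\[
 \cE=(1-q)^2\,\E\big[|G|^2R(q|G|^2|W|^2)\big],\qquad R(y)=I_0(2\sqrt y)-\frac{I_1(2\sqrt y)^2}{I_0(2\sqrt y)} .
\]
We have $R\ge0$, and $R(y)=1+y^2/4+O(y^3)$ near zero. So $R(y)\ge1+y^2/4-C_1y^3$ for all $y\ge0$ and some constant $C_1$. Since $\E|G|^6|W|^4=12$, it follows that $\cE\ge(1-q)^2(1+3q^2-O(q^3))$. With $s=1/v=q/(1-q)$,
\[
 \Psi(1/s)\le(1+s)^2\big(1-3s^2+O(s^3)\big)-1-s=s-2s^2+O(s^3).
\]
This is at most $s-s^2$ for small $s$.
\end{proof}

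\end{document}
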